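# On the Cost of the Responsibility Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider learning to map an input $I$ to an unordered collection of at most $n$ objects in $\mathbb R^d$, such as the boxes in an image or the components of a conditional mixture. A feed-forward network has to write this collection into $K$ ordered slots. For $n,d\ge2$, the choice $K=n$ is known to force a discontinuity, a phenomenon called the responsibility problem. We determine how many slots remove it. We show that $d(n-1)+1$ slots suffice for every continuous target and every accuracy, even when objects merge or fade away. When $n$ is a prime power this number is exact, and any $(d-1)(n-1)$ slots can be made to miss all of the objects at once. For other $n$, it is exact up to an additive $(d-1)\log_2 n$. As a consequence, for prime powers $n$, a mixture density network needs exactly $2n-1$ components to approximate all conditional mixtures of $n$ scalar Gaussians.

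## 1 Introduction

Many prediction tasks have outputs with no natural order. A detector returns a set of boxes [4], a multiple-hypothesis model returns a set of candidate answers [11], and a mixture density network (MDN) returns the components of a conditional distribution [3]. In each case, the standard architecture has a fixed list of output slots, and each slot describes one object.

The mismatch between sets and lists has a cost. Consider two points that rotate around their midpoint. After half a turn the set is back where it started, but the points have exchanged places. A model with two slots must therefore jump somewhere along the way, which a continuous network cannot do. Zhang, Hare and Prügel-Bennett [21, 22] named this the *responsibility problem*.

In practice, models often have more slots than objects. A spare slot can join an object that another slot is following and then take it over. One spare slot handles the rotating pair in the plane. However, when many objects move in many directions, all of the handovers have to be coordinated. In this paper, we ask how many slots this requires.

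Our approach comes from the analysis of hypernetworks by Galanti and Wolf [9]. They treat a large parameter-generating network as a *continuous selector* of parameters. They obtain selectors from identifiability up to permutations, and lower bounds from the Borsuk–Ulam theorem, following [6]. A slot-based predictor is also a parameter-generating network, and its targets are also identifiable up to permutations. Here, however, local selectors cannot in general be glued by permutations. We show that the number of spare slots measures this failure exactly. We use the strategy of [9], but none of its theorems.

**Contributions**  **(i)** Thm. 1 gives the exact number of slots for every individual target with a fixed number of objects. **(ii)** Thms. 2–4 show that the worst case over $m$-dimensional input spaces is
$$n+\min\{m,\ (d-1)(n-1)\}$$
slots when $n$ is a prime power, and is within $(d-1)\log_2 n$ of this for all $n$. The upper bound allows weights, collisions and a varying number of objects. **(iii)** Below the threshold, we determine how many objects can be guaranteed to be found, and show that the error can be as large, up to a constant, as that of a fixed grid. **(iv)** Thm. 5 transfers the count to Gaussian MDNs.

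**Related Work**  The discontinuity for $K=n$ was proved in [21, 22]. Hayes, Saitis and Fazekas [12] showed that there are uncountably many discontinuities. Dym, Lawrence and Siegel [7] proved that point clouds have no continuous canonical ordering, and showed that $O(dn)$ sorting directions suffice to order every cloud of distinct points. Spending $n$ slots on each direction gives $O(dn^2)$ slots. In the plane, the $O(n\log^2 n)$ starting points for Newton's method in [13] can also be read as slots. To our knowledge, no earlier work gives an upper bound linear in $n$ for $d\ge 2$, or the exact count for this problem.

The use of the Schwarz genus [17] to count continuous branches goes back to Smale [18] and Vassiliev [19]. Those works count branches that each list all $n$ objects, whereas we count individual slots. Thm. 1 connects the two counts. Its mechanism is known from colorings of free group actions [16]. Our lower bounds use the Borsuk–Ulam theorem for configuration spaces [2, 15] and a parity argument on binary trees of the kind used by Gromov [10]. The count in Thm. 3(a) also occurs in lower bounds for $k$-regular maps [5]. The main technical step is the upper bound in the presence of collisions, where permutations do not act freely. It adapts the lexicographic stratification of Fox and Neuwirth [8].

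## 2 Problem Setup

Objects lie in a compact convex set $Q\subset\mathbb R^d$ with non-empty interior. In Thms. 2–3 and Cor. 1, $Q=[0,1]^d$. The input space $\mathcal I$ is a compact subset of a Euclidean space. Distances between objects are measured in the maximum norm $\|\cdot\|$.

A **set target** is a map $y$ from $\mathcal I$ to the non-empty subsets of $Q$ with at most $n$ points, continuous in the Hausdorff metric. A **mixture target** is a map $y$ from $\mathcal I$ to the probability measures on $Q$ with at most $n$ atoms, continuous in the Wasserstein metric $W_1$. Both spaces of values are compact.

A **$K$-slot predictor** is a continuous map $z:\mathcal I\to(\mathbb R^d)^K$. Its error is $\sup_I\ell(y(I),z(I))$, where, for a set $S$ and a measure $\mu$,
$$\ell(S,z):=\max_{x\in S}\min_j\|x-z_j\|,\qquad \ell(\mu,z):=\int\min_j\|x-z_j\|\,d\mu(x).$$
Both losses are $1$-Lipschitz in their first argument.

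**Definition 1 (Slot number).** The slot number $K(y)$ is the least $K$ such that, for every $\epsilon>0$, some $K$-slot predictor has error at most $\epsilon$.

Every feed-forward network with continuous activations is a predictor, and every predictor is a uniform limit of ReLU networks. Hence, $K(y)$ is the number of slots needed by a network of unrestricted size.

The loss ignores unused slots, which makes the lower bounds stronger. It does not weaken the upper bounds, since weights and confidence scores can be added afterwards (Lem. 3 in the appendix). In particular, for mixture targets, $K(y)$ is also the least $K$ for which $\sum_jw_j(I)\delta_{z_j(I)}$ can approximate $y(I)$ uniformly in $W_1$ with continuous $w$ and $z$.

### 2.1 Terminology and Notations

We assume $n\ge2$ and write $t_+:=\max\{t,0\}$. The symmetric group $\mathfrak S_n$ acts by permuting indices. We denote by $\mathrm{Conf}_n$ the space of $n$-tuples of distinct points in $\mathbb R^d$. Let $\alpha(n)$ be the number of ones in the binary expansion of $n$, and let
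$$h(n,d):=\begin{cases}(d-1)(n-1)&\text{if $n$ is a prime power,}\\(d-1)(n-\alpha(n))&\text{otherwise.}\end{cases}$$

Let $\mathcal S_n$ be the space of $n$-point subsets of $[0,1]^d$ whose points are at distance at least $1/(n-1)$ from each other. It is compact, and the moments of degree at most $n$ embed it in a Euclidean space. The identity map of $\mathcal S_n$ is therefore a set target. A lower bound for this target applies to any network whose input is a continuous function of the unordered set.

## 3 Degrees of Redundancy

We begin with set targets that have exactly $n$ points at every input. Near any input, these points can be listed continuously, and the list is unique up to a permutation. The *genus* $g(y)$ is the least number of open sets that cover $\mathcal I$ such that the points can be listed continuously on each of them.

Using separate slots for each local list takes $n\cdot g(y)$ slots. The following theorem shows that each additional list costs only one slot.

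**Theorem 1.** *Let $y$ be a set target with exactly $n$ points at every input. Then,*
$$K(y)=n+g(y)-1.$$
*With this many slots, zero error is attained. With fewer, the error is at least half of the minimum, over all inputs, of the distance between two objects.*

Let $g(d,n)$ be the Schwarz genus of the covering $\mathrm{Conf}_n\to\mathrm{Conf}_n/\mathfrak S_n$. By Thm. 1 and Lem. 4, the largest slot number of an $n$-point target is $n+g(d,n)-1$, and it is attained on $\mathcal S_n$.

Vassiliev [19] and Karasev [14] proved that $g(d,n)\ge(d-1)(n-D(n))+1$, where $D(n)$ is the least digit sum of $n$ in a prime base. A recent preprint [23] reports that this bound is sharp. Granting this, the answer for $n$-point targets is $d(n-D(n))+D(n)$ for all $n$ and $d$. None of our theorems relies on that preprint.

## 4 Expressivity of Slot-Based Predictors

We now turn to arbitrary targets. We first give matching bounds on the number of slots, and then apply them to conditional density estimation. The proofs appear in the appendix.

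### 4.1 Comparing the numbers of slots and objects

The first result shows that a predictor can be made to waste any prescribed group of $(d-1)(n-1)$ slots.

**Theorem 2.** *Let $n$ be a prime power, let $z$ be a $K$-slot predictor on $\mathcal S_n$, and let $J$ be any set of at most $(d-1)(n-1)$ slots. Then, there is $S\in\mathcal S_n$ such that*
$$\|x-z_j(S)\|\ge\frac1{2(n-1)}\qquad\text{for all }x\in S,\ j\in J.$$

The next result covers every $n$. It also accounts for the dimension of the input space and for the size of the error.

**Theorem 3.** *(a) For every $m\ge0$, there are a set target and a mixture target, on a polyhedron of dimension at most $m$, with $K(y)\ge n+\min\{m,h(n,d)\}$.*

*(b) Let $0<\gamma<1$ and $n\ge8/\gamma^2$. There is a set target on which every predictor with $K\le(1-\gamma)dn$ slots has error at least $\gamma^2n^{-1/d}/128$.*

A fixed grid of at most $n$ points has error at most $n^{-1/d}$ on every target. Therefore, for $n\le K\le(1-\gamma)dn$, looking at the input improves the worst-case error by at most a factor that depends on $\gamma$. With slightly more slots, the error can be made arbitrarily small.

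**Theorem 4 (Sufficiency of spare slots).** *Every set target and every mixture target satisfies*
$$K(y)\le d(n-1)+1.$$
*If $\mathcal I$ is contained in a compact polyhedron of dimension $m$, then also $K(y)\le n+m$. The predictors can be taken with values in $Q^K$.*

**Proof sketch of Thm. 4**  The proof has three steps.

**(i)** We replace the target by a continuous multiset of exactly $n$ points. This costs no slots, since the multisets that contain a given set form a contractible space.

**(ii)** We group nearby points into clusters and map each configuration to a code that forgets the lengths of large gaps. For $K=d(n-1)+1$, the codes with $k$ clusters form a set of dimension at most $K-k$.

**(iii)** The ways to distribute $K$ slots among $k$ clusters form a $(K-k-1)$-connected space. This matches the dimension in (ii) for every $k$, so a symmetric assignment can be built one simplex at a time.

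**Corollary 1.** *(a) The largest slot number of a target on a polyhedron of dimension at most $m$ lies between $n+\min\{m,h(n,d)\}$ and $n+\min\{m,(d-1)(n-1)\}$. These bounds coincide if $n$ is a prime power or $m\le h(n,d)$. They always differ by at most $(d-1)\log_2n$.*

*(b) Let $n$ be a prime power and $0<\tau<1/(2(n-1))$. Call an object found if some slot is within $\tau$ of it. The largest number of objects that a $K$-slot predictor can find on every $S\in\mathcal S_n$ is exactly*
$$\min\big\{n,\ (K-(d-1)(n-1))_+\big\}.$$

### 4.2 Component Complexity of Mixture Density Networks

A Gaussian $\mathcal N(\theta)$ on $\mathbb R^q$ is specified by a mean and a positive definite covariance. These parameters form an open convex set $\Omega$ of dimension $d=q(q+3)/2$. A $K$-component MDN computes
$$I\mapsto\sum_{j=1}^Kw_j(I)\,\mathcal N(\theta_j(I)),$$
where the weights and parameters are produced by a network.

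Fix a compact convex $Q\subset\Omega$ with non-empty interior. An *$n$-component target* is a map $I\mapsto P_I$, continuous in total variation, such that each $P_I$ is a mixture of at most $n$ Gaussians with parameters in $Q$.

**Theorem 5.** *(a) Every $n$-component target can be approximated arbitrarily well in total variation, uniformly over $\mathcal I$, by ReLU MDNs with $d(n-1)+1$ components.*

*(b) There are an $n$-component target and a constant $c>0$ such that every MDN with continuous parameters in $\Omega$ and fewer than $n+h(n,d)$ components has total variation error at least $c$ on some input.*

For prime powers $n$, the exact requirement is thus $d(n-1)+1$ components, which is $2n-1$ for scalar responses. In the terminology of [9], MDNs are not modular. Each $P_I$ can be fitted with $n$ components, while the family needs about $d$ times as many, regardless of the size of the generating network.

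## 5 Examples

**Two objects**  Let $v_1,\dots,v_{d+1}$ be the vertices of a regular simplex inscribed in the Euclidean unit sphere. With $u:=(x_1-x_2)/\|x_1-x_2\|_2$, define
$$z_j:=\frac{x_1+x_2}2+\mathrm{clip}_{[-1,1]}\big(d\langle v_j,u\rangle\big)\,\frac{x_1-x_2}2 .$$
This map is symmetric and extends continuously to $x_1=x_2$. Every unit vector has inner product at least $1/d$ with some $v_j$, so both points appear among the slots. By Thm. 2, $d$ slots do not suffice.

**A scalar MDN**  For $I=(\cos2\varphi,\sin2\varphi)$, let
$$P_I=\tfrac12\mathcal N(\cos\varphi,\,2+\sin\varphi)+\tfrac12\mathcal N(-\cos\varphi,\,2-\sin\varphi).$$
The components are exchanged when $I$ goes around the circle, so the genus is $2$. By Thm. 1 and Lems. 1 and 3, an MDN needs exactly three components.

**Boxes**  Boxes have $d=4$, and the detector of [4] has $100$ slots. This suffices for all continuous scenes with at most $25$ boxes, but not for all scenes with $27$. With $37$ boxes, there is a scene in which every slot is at distance at least $1/72$ from every box.

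## 6 Conclusions

Spare slots remove the responsibility problem, and the worst-case requirement is about $d$ slots per object. The count is exact for each fixed-size target in terms of its genus, and exact for general targets when $n$ is a prime power. For general targets and other values of $n$, an additive gap of at most $(d-1)\log_2n$ remains.

Our results concern uniform approximation by deterministic continuous models. The bad inputs may be rare under a given data distribution, and randomized or discontinuous decoders are not covered. We also do not bound the size of the network that attains Thm. 4, or show that training finds it.

## Broader Impact

This work is theoretical. It identifies a failure of slot-based models that more data and larger backbones cannot remove, which may matter when detectors need worst-case guarantees.

## References

[1] I. Bárány, S. Shlosman, A. Szűcs. On a topological generalization of a theorem of Tverberg. *J. London Math. Soc.*, 1981.

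[2] P. Blagojević, G. Ziegler. Convex equipartitions via equivariant obstruction theory. *Israel J. Math.*, 2014.

[3] C. Bishop. Mixture density networks. Technical report, Aston University, 1994.

[4] N. Carion, F. Massa, G. Synnaeve, N. Usunier, A. Kirillov, S. Zagoruyko. End-to-end object detection with transformers. *ECCV*, 2020.

[5] M. Chisholm. $k$-regular mappings of $2^n$-dimensional Euclidean space. *Proc. AMS*, 1979.

[6] R. DeVore, R. Howard, C. Micchelli. Optimal nonlinear approximation. *Manuscripta Math.*, 1989.

[7] N. Dym, H. Lawrence, J. Siegel. Equivariant frames and the impossibility of continuous canonicalization. *ICML*, 2024.

[8] R. Fox, L. Neuwirth. The braid groups. *Math. Scand.*, 1962.

[9] T. Galanti, L. Wolf. On the modularity of hypernetworks. *NeurIPS*, 2020.

[10] M. Gromov. Isoperimetry of waists and concentration of maps. *GAFA*, 2003.

[11] A. Guzmán-Rivera, D. Batra, P. Kohli. Multiple choice learning: learning to produce multiple structured outputs. *NeurIPS*, 2012.

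[12] B. Hayes, C. Saitis, G. Fazekas. The responsibility problem in neural networks with unordered targets. *ICLR Tiny Papers*, 2023.

[13] J. Hubbard, D. Schleicher, S. Sutherland. How to find all roots of complex polynomials by Newton's method. *Invent. Math.*, 2001.

[14] R. Karasev. The genus and the category of configuration spaces. *Topology Appl.*, 2009.

[15] R. Karasev, A. Hubard, B. Aronov. Convex equipartitions: the spicy chicken theorem. *Geom. Dedicata*, 2014.

[16] F. Martinez-Figueroa. Generalized Borsuk graphs. Preprint, 2021.

[17] A. Schwarz. The genus of a fiber space. *AMS Translations*, 1966.

[18] S. Smale. On the topology of algorithms, I. *J. Complexity*, 1987.

[19] V. Vassiliev. Braid group cohomologies and algorithm complexity. *Funct. Anal. Appl.*, 1988.

[20] S. Yakowitz, J. Spragins. On the identifiability of finite mixtures. *Ann. Math. Statist.*, 1968.

[21] Y. Zhang, J. Hare, A. Prügel-Bennett. Deep set prediction networks. *NeurIPS*, 2019.

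[22] Y. Zhang, J. Hare, A. Prügel-Bennett. FSPool: learning set representations with featurewise sort pooling. *ICLR*, 2020.

[23] The Vassiliev–Karasev lower bound for the Schwarz genus of configuration spaces is sharp. arXiv:2612.29248, 2026.

## A Preliminaries

### A.1 Equivariant Maps

All maps are continuous. For a finite group $G$, a *free complex* is a finite simplicial complex with a simplicial $G$-action that is free on its points. The *index* $\operatorname{ind}X$ of a non-empty $G$-space $X$ is the least dimension of a free complex to which $X$ maps equivariantly.

**Fact 1.** A free complex of dimension at most $h$ maps equivariantly to every $(h-1)$-connected $G$-space. Here, $(-1)$-connected means non-empty.

This is the standard extension over one simplex from each orbit, in order of dimension.

Let $T_k$ be the space of non-negative $k\times K$ matrices whose rows sum to one and have pairwise disjoint supports. Row $i$ records which slots are responsible for object $i$. The space is empty if $K<k$. Otherwise, it is the $k$-fold deleted product of the $(K-1)$-simplex, and $\mathfrak S_k$ acts freely on it by permuting rows.

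**Fact 2** ([1]). For $K\ge k$, the space $T_k$ is a polytopal complex of dimension $K-k$ and is $(K-k-1)$-connected.

In particular, its barycentric subdivision is a free complex of dimension $K-k$.

**Fact 3** ([2]; for (b), also [15]). Let $d\ge2$.

(a) $\mathrm{Conf}_n$ has an $\mathfrak S_n$-equivariant deformation retract that is a free complex of dimension $(d-1)(n-1)$.

(b) If $n$ is a prime power, every $\mathfrak S_n$-equivariant map from $\mathrm{Conf}_n$ to $\{v\in(\mathbb R^{d-1})^n:\sum_iv_i=0\}$ has a zero.

### A.2 Identifiability

A finite Gaussian mixture determines its mixing measure [20]. We need an approximate version of this statement.

**Lemma 1.** *Let $\mathcal C$ be a compact family of $n$-point subsets of $\Omega$, and let $P_S:=\frac1n\sum_{\theta\in S}\mathcal N(\theta)$. For all $K$ and $r>0$, there is $c>0$ with the following property. If $S\in\mathcal C$ and $\sum_{j\le K}w_j\mathcal N(\theta_j)$ is within $c$ of $P_S$ in total variation, then each point of $S$ is at distance less than $r$ from some $\theta_j$.*

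*Proof.* Otherwise, there are sets $S_t$, mixtures $R_t=\sum_jw_{j,t}\mathcal N(\theta_{j,t})$ and points $x_t\in S_t$, such that $\mathrm{TV}(R_t,P_{S_t})\to0$ and $\|x_t-\theta_{j,t}\|\ge r$ for all $j$. Along a subsequence, $S_t\to S\in\mathcal C$, $x_t\to x\in S$ and $w_{j,t}\to w_j$. Then $R_t\to P_S$.

If $w_j>0$, the sequence $\mathcal N(\theta_{j,t})$ is tight, since $w_{j,t}\mathcal N(\theta_{j,t})\le R_t$. Its means and covariances are therefore bounded. Along a further subsequence they converge to some $\theta_j$, possibly with singular covariance. Taking weak limits gives $P_S=\sum_{w_j>0}w_j\mathcal N(\theta_j)$. Since $P_S$ has a density, none of these covariances is singular. By identifiability, $x$ equals one of the $\theta_j$, a contradiction. ∎

### A.3 Lemmas

The following lemma converts slots into responsibilities and back. Fix a point $o\in Q$.

**Lemma 2.** *(a) Let $x_1,\dots,x_k$ be at pairwise distances at least $2r$, and let each be at distance less than $r$ from an entry of $z\in(\mathbb R^d)^K$. Then,*
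$$A_{ij}(x,z):=\frac{(r-\|x_i-z_j\|)_+}{\sum_l(r-\|x_i-z_l\|)_+}$$
*defines a matrix in $T_k$. It is continuous in $(x,z)$ and equivariant in $x$.*

*(b) Let $x\in Q^k$, and let $F$ be a non-negative $k\times K$ matrix whose rows sum to one. With $m_j:=\sum_iF_{ij}$, put*
$$\zeta_j(x,F):=\frac{\sum_iF_{ij}x_i+(1/K-m_j)_+\,o}{\max\{m_j,1/K\}}\in Q.$$
*The map $\zeta$ is continuous and is unchanged when the points and rows are permuted together. Each row $i$ has an entry $F_{ij}\ge1/K$. For such an entry, $\zeta_j$ is a convex combination of the points $x_l$ with $F_{lj}>0$. In particular, $\zeta_j=x_i$ if $F\in T_k$.*

*Proof.* In (a), the denominators are positive. The open $r$-balls around the points are disjoint, so each column has at most one non-zero entry. In (b), the coefficients in the numerator sum to the denominator, and the coefficient of $o$ vanishes when $m_j\ge1/K$. ∎

**Lemma 3.** *Let $z$ have error at most $\epsilon>0$. For a mixture target, there are continuous probability weights with $W_1(y(I),\sum_jw_j(I)\delta_{z_j(I)})\le2\epsilon$. For a set target, there are continuous scores in $[0,1]$ such that every object is within $\epsilon$ of a slot of score one, and every slot of positive score is within $2\epsilon$ of an object.*

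*Proof.* Normalize the numbers $(\epsilon+\min_l\|x-z_l\|-\|x-z_j\|)_+$ to a probability vector $\phi(x,z)$, and set $w_j(I):=\int\phi_j(x,z(I))\,dy(I)(x)$. Sending a fraction $\phi_j$ of the mass at $x$ to $z_j$ costs at most $\ell+\epsilon$ in total. For sets, use the score $\min\{1,(2-\mathrm{dist}(z_j(I),y(I))/\epsilon)_+\}$. ∎

Conversely, $W_1(\mu,\sum_jw_j\delta_{z_j})\ge\ell(\mu,z)$ for any weights.

**Lemma 4.** *There is an equivariant map $x\mapsto x'$ from $\mathrm{Conf}_n$ to itself with $\{x'_1,\dots,x'_n\}\in\mathcal S_n$.*

*Proof.* Let $s:=\min_{i\ne j}\|x_i-x_j\|$. For each coordinate $a$, let $v_1\le\dots\le v_n$ be the sorted values $x_1^a,\dots,x_n^a$. Define
$$x_i'^{\,a}:=\frac1{n-1}\sum_{l=1}^{n-1}\min\Big\{1,\frac{(\min\{x_i^a,v_{l+1}\}-v_l)_+}s\Big\}\in[0,1].$$
This is continuous and equivariant. It replaces a gap of length $t$ between consecutive values by a gap of length $\min\{1,t/s\}/(n-1)$. For $i\ne j$, some coordinate has gaps of total length at least $s$ between $x_i$ and $x_j$. Their new total length is at least $1/(n-1)$. ∎

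## B Proofs of the Main Results

### B.1 Proof of Thm. 1

Let $X:=\{(I,x)\in\mathcal I\times Q^n:\{x_1,\dots,x_n\}=y(I)\}$. The projection $X\to\mathcal I$ is a covering, and $\mathfrak S_n$ acts freely and transitively on each fiber. Write $g=g(y)$. We first recall why $\operatorname{ind}X=g-1$ [17].

Take an open cover $U_1,\dots,U_g$ with sections $s_l$ and a subordinate partition of unity $\lambda_l$. A point $p$ over $I\in U_l$ equals $\pi_l(p)s_l(I)$ for a unique permutation $\pi_l(p)$. The map $p\mapsto\sum_l\lambda_l(I)\pi_l(p)$ into the $g$-fold join of $\mathfrak S_n$ is equivariant. This join is a free complex of dimension $g-1$.

Conversely, suppose that $X$ maps equivariantly to a free complex of dimension $h$, and pass to its barycentric subdivision. For each $l\le h$, the open stars of the barycenters of the original $l$-simplices are disjoint and are permuted freely. Choose one star from each orbit. The preimage of their union projects homeomorphically onto an open subset of $\mathcal I$. These $h+1$ subsets cover $\mathcal I$, so $g\le h+1$.

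Now let $K=n+g-1$. By Facts 1 and 2, there is an equivariant map $F:X\to T_n$. By Lem. 2(b), $\zeta(x,F(I,x))$ depends only on $I$ and contains every point of $y(I)$. This is a predictor with zero error.

Finally, let $2r>0$ be the least distance between two objects over all inputs. If a $K$-slot predictor has error less than $r$, then $(I,x)\mapsto A(x,z(I))$ maps $X$ equivariantly to $T_n$. Hence, $g-1\le K-n$. ∎

### B.2 Proofs of Thms. 2 and 3

*Proof of Thm. 2.* The case $d=1$ is vacuous. Let $r:=1/(2(n-1))$, and split $J$ into sets $J_1,\dots,J_{d-1}$ of size at most $n-1$. For $x\in\mathrm{Conf}_n$, let $x'$ be given by Lem. 4 and let $S$ be its underlying set. Define
$$\phi_{a,i}(x):=\sum_{j\in J_a}\big(r-\|x'_i-z_j(S)\|\big)_+ .$$
Subtract the mean over $i$ and apply Fact 3(b). We obtain a configuration at which, for every $a$, the value $\phi_{a,i}$ does not depend on $i$.

Each slot contributes to at most one $i$, since the open $r$-balls around the points are disjoint. As $|J_a|<n$, some $i$ has $\phi_{a,i}=0$. Therefore, all $\phi_{a,i}$ vanish, which is the claim. ∎

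**Lemma 5.** *Let $n$ be a sum of $s$ powers of two, each at most $2^a$, and let $h:=(d-1)(n-s)$. There are a subgroup $G\subset\mathfrak S_n$, a free $G$-complex $M$ of dimension and index $h$, and an equivariant map $x:M\to([0,1]^d)^n$ whose points are always at pairwise distances at least $3^{-a}/(2\lceil s^{1/d}\rceil)$.*

*Proof.* Take $s$ complete binary trees whose numbers of leaves are the given powers of two. They have $n-s$ internal nodes in total. Let $G$ be the product of their automorphism groups. It has order $2^{n-s}$ and acts faithfully on the leaves.

Let $L_e$ be the space of assignments of a vector $u_v\in\mathbb R^e$ to each non-root node $v$, such that siblings receive opposite vectors. Let $M\subset L_d$ consist of the assignments of Euclidean unit vectors. Then $M\cong(S^{d-1})^{n-s}$ has dimension $h$. Every non-trivial element of $G$ swaps two siblings, so $G$ acts freely on $M$. Lifting a triangulation of the closed manifold $M/G$ makes $M$ a free complex.

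We claim that $\operatorname{ind}M=h$, and may assume $h\ge1$. Dropping the last coordinate gives an equivariant map $M\to L_{d-1}$, where $\dim L_{d-1}=h$. This map has $2^{n-s}$ zeros. They are transversal and form a single orbit. Thus, the rank-$h$ bundle $(M\times L_{d-1})/G$ over $M/G$ has mod 2 Euler number one. Every section of this bundle, and hence every equivariant map $M\to L_{d-1}$, has a zero. If $\operatorname{ind}M<h$, Fact 1 would give an equivariant map to the unit sphere of $L_{d-1}$, a contradiction.

Let $b:=\lceil s^{1/d}\rceil$ and $\rho:=1/(2b)$. Assign to each tree the center of a different cell in the grid of side $1/b$. For a leaf $i$ in a tree with center $c$, put
$$x_i(u):=c+\rho\sum_v3^{-\mathrm{depth}(v)}\frac{u_v}{\|u_v\|},$$
where $v$ runs over the non-root nodes on the path to $i$. This point is within $\rho/2$ of $c$, so leaves of different trees are at distance at least $\rho$. Two leaves whose paths first differ at depth $t\le a$ are at distance at least
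$$2\rho3^{-t}-2\rho\sum_{t'>t}3^{-t'}=\rho3^{-t}\ge\rho3^{-a}.\qquad∎$$

*Proof of Thm. 3.* We use the following consequence of Lem. 2(a). Let $G\subset\mathfrak S_n$, let $X$ be a free $G$-complex, and let $x:X\to Q^n$ be equivariant, with pairwise distances at least $2r$. Forgetting the order gives a set target on the polyhedron $X/G$. A predictor with error less than $r$ gives an equivariant map $X\to T_n$. Therefore,
$$K<n+\operatorname{ind}X\quad\Longrightarrow\quad\text{the error is at least }r.\tag{1}$$
For the mixture target with uniform weights on the same points, the error is then at least $r/n$.

(a) Let $h=h(n,d)$. We first find such an $X$ with dimension and index $h$. If $d=1$ or $n$ is not a prime power, apply Lem. 5 to the binary expansion of $n$. Otherwise, take the complex in Fact 3(a), with the map of Lem. 4. Its index is $h$, since a smaller index and Fact 1 would contradict Fact 3(b).

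If $m\ge h$, the claim follows from (1). Otherwise, let $X_m$ be the $m$-skeleton. In the barycentric subdivision of $X$, let $Y$ be the subcomplex spanned by the barycenters of simplices of dimension greater than $m$. It is free and has dimension at most $h-m-1$. Since $X$ embeds equivariantly in the join of $X_m$ and $Y$,
$$h\le\operatorname{ind}X_m+(h-m-1)+1.$$
Hence, $\operatorname{ind}X_m\ge m$, and we apply (1) to $X_m$.

(b) Choose $a$ with $2/\gamma\le2^a<4/\gamma$, and put $s:=\lfloor n/2^a\rfloor$ and $n':=s2^a$. Since $n\ge8/\gamma^2$, we have $n'>(1-\gamma/2)n$. Therefore,
$$n'+(d-1)(n'-s)\ge d(n'-s)>d(1-\gamma/2)^2n\ge(1-\gamma)dn.$$
Apply Lem. 5 and (1) with $n'$ points. Using $3^a\le4^a<16/\gamma^2$ and $\lceil s^{1/d}\rceil\le2n^{1/d}$, the error is at least
$$\frac{3^{-a}}{4\lceil s^{1/d}\rceil}\ge\frac{\gamma^2}{128}\,n^{-1/d}.\qquad∎$$

### B.3 Existence of a continuous selector

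We first construct a selector for multisets of exactly $n$ points.

**Lemma 6.** *Let $K=d(n-1)+1$ and $\epsilon>0$. There is an $\mathfrak S_n$-invariant map $z:Q^n\to Q^K$ such that, for every $x$, each $x_i$ is within $\epsilon$ of some $z_j(x)$.*

*Proof.* **Clusters.** Let $\eta:=\epsilon/(n-1)$. For a coordinate $a$, a *gap* is an interval between consecutive values among $x_1^a,\dots,x_n^a$. Let $G^a_{ij}$ be the length of the longest gap between $x_i^a$ and $x_j^a$, with $G^a_{ij}=0$ if these values are equal. Define
$$U^a_{ij}:=\min\{1,G^a_{ij}/\eta\},\qquad V_{ij}:=\max_{a<d}U^a_{ij},\qquad W_{ij}:=\max\{V_{ij},U^d_{ij}\},$$
where $V_{ij}=0$ if $d=1$. These functions are continuous and piecewise affine in $x$.

A gap between $x_i^a$ and $x_j^a$ lies between $x_i^a$ and $x_l^a$, or between $x_l^a$ and $x_j^a$. Hence, $U^a_{ij}\le\max\{U^a_{il},U^a_{lj}\}$. It follows that $V_{ij}<1$ and $W_{ij}<1$ are equivalence relations. We call their classes *columns* and *clusters*, respectively. Each column is a union of clusters. Two points in the same cluster are at distance at most $(n-1)\eta=\epsilon$.

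**The code.** Let $\bar x_i$ consist of the first $d-1$ coordinates of $x_i$. Define
$$B_{ij}:=\operatorname{sign}(x_i^d-x_j^d)\min\{U^d_{ij},1-V_{ij}\},\qquad \kappa(x):=(\bar x_i-\bar x_j,\ W_{ij},\ B_{ij})_{i,j}.$$
Since $U^d_{ij}$ vanishes where the sign changes, $\kappa$ is continuous and piecewise affine. It is equivariant, and it determines the clusters. Let $Z:=\kappa(Q^n)$. We need two properties.

*(P1) A permutation that fixes $\kappa(x)$ maps each cluster to itself.*

Indeed, $\kappa(x)$ determines the lexicographic comparison of $x_i$ and $x_j$. This is clear if $\bar x_i\ne\bar x_j$. Otherwise $V_{ij}=0$, and $B_{ij}$ has the sign of $x_i^d-x_j^d$. A permutation that preserves a total preorder on a finite set preserves each of its classes. Thus, it only permutes coincident points, and these lie in the same cluster.

*(P2) The codes with exactly $k$ clusters lie in finitely many affine subspaces of dimension at most $K-k$.*

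To see this, fix the columns, the clusters, and an ordering of the indices along which the last coordinate is non-decreasing. There are finitely many such choices. Let $k'$ be the number of columns.

If $i$ and $j$ lie in different columns, then $W_{ij}=1$ and $B_{ij}=0$. If they lie in the same column, then $U^d_{ij}$ is the maximum of $U^d$ over the pairs of consecutive members of that column between $i$ and $j$. There are $n-k'$ consecutive pairs in all. Exactly $k-k'$ of them have $U^d=1$, since these are the pairs that cut the columns into clusters. This leaves $n-k$ values.

The numbers $V_{ij}$ are piecewise affine functions of the differences $\bar x_i-\bar x_1$. The signs of the non-zero $B_{ij}$ are given by the fixed ordering. Thus, $\kappa(x)$ is a piecewise affine function of
$$(d-1)(n-1)+(n-k)=K-k$$
real numbers, which proves (P2).

**A triangulation.** The set $Z$ is a finite union of convex polytopes, and $\mathfrak S_n$ acts on it by permuting coordinates. Choose a finite invariant family of hyperplanes that includes defining hyperplanes for these polytopes and the hyperplanes $W_{ij}=1$. The cells of this arrangement that lie in $Z$ form an invariant polytopal complex. Take its barycentric subdivision.

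A permutation that maps a simplex $\sigma$ to itself fixes it pointwise. The partition into clusters is constant on the relative interior of $\sigma$. Let $k(\sigma)$ be its number of classes. On the faces of $\sigma$, the partition is the same or finer, since $W_{ij}=1$ is a closed condition. By (P2),
$$\dim\sigma\le K-k(\sigma).\tag{2}$$

**Responsibilities.** Let $H_\sigma$ be the stabilizer of $\sigma$. Let $R_\sigma$ be the set of non-negative $n\times K$ matrices such that the rows sum to one, the matrix is fixed by $H_\sigma$, and rows in different clusters of $\sigma$ have disjoint supports.

Move each row linearly to the average of the rows in its cluster. This preserves disjointness between clusters. By (P1), it also preserves $H_\sigma$-invariance, and every matrix whose rows are constant on clusters is $H_\sigma$-invariant. Hence, $R_\sigma$ deformation retracts onto a copy of $T_{k(\sigma)}$. By Fact 2 and (2), $R_\sigma$ is $(\dim\sigma-1)$-connected.

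We construct an equivariant matrix-valued map $F$ on $Z$ with $F(\sigma)\subset R_\sigma$, by induction over skeleta. Choose one simplex $\sigma$ from each orbit in the current dimension. The values already defined on $\partial\sigma$ are fixed by $H_\sigma$, because $H_\sigma$ fixes $\partial\sigma$ pointwise. They also satisfy the disjointness condition of $\sigma$, because its faces have the same or finer partitions. Thus, $F(\partial\sigma)\subset R_\sigma$, and connectivity gives an extension $\sigma\to R_\sigma$. We extend to the orbit by equivariance. This is well defined because the values are fixed by $H_\sigma$.

**Slots.** Put $z(x):=\zeta(x,F(\kappa(x)))$. By Lem. 2(b), this map is continuous and invariant. Given $i$, choose $j$ with $F_{ij}\ge1/K$. All $l$ with $F_{lj}>0$ lie in the cluster of $i$. Therefore, $z_j(x)$ is a convex combination of points within $\epsilon$ of $x_i$. ∎

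The next lemma handles objects that appear or disappear. Its last step is the usual skeleton induction for approximate selections. The loss $\ell(y,p)$ makes sense for multisets $p$, since it ignores order.

**Lemma 7.** *Let $y$ be a set or mixture target, with $\mathcal I$ contained in a compact polyhedron of dimension $m$. Let $P$ be either $Q^n/\mathfrak S_n$, or $Q^K$ with $K=n+m$. For every $\epsilon>0$, there is a map $s:\mathcal I\to P$ with $\ell(y(I),s(I))<\epsilon$ for all $I$.*

*Proof.* Let $\mathbb Y$ be the compact space of possible values of the target. For $\mu\in\mathbb Y$, write $E(\mu,\delta):=\{p\in P:\ell(\mu,p)<\delta\}$.

**Step 1.** We show that for all $\mu$ and $\delta>0$, there are $\delta'>0$ and an $(m-1)$-connected set $O$ with
$$E(\mu,\delta')\subset O\subset E(\mu,\delta).$$
Let $a_1,\dots,a_k$ be the points or atoms of $\mu$. Choose $0<r\le\delta$ such that their closed $2r$-balls are disjoint. Let $O$ consist of those $p$ that have an entry at distance less than $r$ from each $a_i$. The inclusions hold with $\delta'=r$ for sets, and with $\delta'$ equal to $r$ times the smallest atom mass for measures.

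Suppose that $P=Q^n/\mathfrak S_n$. Let $\chi(t):=\min\{1,(2-t)_+\}$, and apply to every entry the homotopy
$$x\mapsto x+t\sum_i\chi(\|x-a_i\|/r)(a_i-x),\qquad t\in[0,1].$$
It deforms $O$, within itself, into the set of multisets that contain $a_1,\dots,a_k$. This subset of $O$ is homeomorphic to $Q^{n-k}/\mathfrak S_{n-k}$, which is contracted by moving all entries linearly to $o$. Hence, $O$ is contractible.

Suppose that $P=Q^K$. The map $p\mapsto p':=\zeta(a,A(a,p))$ from $O$ to itself factors through $T_k$. For each $i$, an index $j$ with $A_{ij}\ge1/K$ satisfies $\|p_j-a_i\|<r$ and $p'_j=a_i$. The segment from $p$ to $p'$ therefore stays in $O$. Thus, the identity of $O$ factors through $T_k$ up to homotopy. By Fact 2 and $K-k\ge m$, the set $O$ is $(m-1)$-connected.

**Step 2.** We make the choice uniform in $\mu$. Apply Step 1 to each $\mu_0$ with tolerance $\delta/2$, obtaining $\delta'(\mu_0)\le\delta/2$. Cover $\mathbb Y$ by finitely many balls with centers $\mu_0$ and radii $\delta'(\mu_0)/2$. Let $\omega(\delta)$ be the smallest of these radii. If $\mu$ lies in the ball around $\mu_0$, the Lipschitz property of $\ell$ gives
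$$E(\mu,\omega(\delta))\subset E(\mu_0,\delta'(\mu_0))\subset O\subset E(\mu_0,\delta/2)\subset E(\mu,\delta).$$
Hence, any map from a sphere of dimension less than $m$ into $E(\mu,\omega(\delta))$ extends to a map from the ball into $E(\mu,\delta)$.

**Step 3.** Put $\delta_m:=\epsilon/2$ and $\delta_{l-1}:=\omega(\delta_l)/2$. Triangulate the polyhedron, and keep the simplices that meet $\mathcal I$, together with their faces. For each retained $\sigma$, let $\mu_\sigma$ be the value of $y$ at a point of $\mathcal I$ nearest to $\sigma$. By uniform continuity, a sufficiently fine triangulation ensures that $\mu_\sigma$ is within $\delta_0$ of $\mu_\tau$ for every face $\tau$ of $\sigma$, and within $\delta_0$ of $y(I)$ for every $I\in\sigma\cap\mathcal I$.

We define $s$ over skeleta so that $s(\sigma)\subset E(\mu_\sigma,\delta_{\dim\sigma})$. These sets are non-empty, which handles the vertices. For an $l$-simplex with $l\ge1$,
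$$s(\partial\sigma)\subset E(\mu_\sigma,2\delta_{l-1})=E(\mu_\sigma,\omega(\delta_l)),$$
so Step 2 provides the extension. At the end, $\ell(y(I),s(I))<\delta_m+\delta_0\le\epsilon$. ∎

### B.4 Proofs of Thm. 4 and Cor. 1

*Proof of Thm. 4.* The bound $n+m$ is Lem. 7 with $P=Q^{n+m}$. For the other bound, note that $\mathcal I$ lies in a cube. Lem. 7 gives $s:\mathcal I\to Q^n/\mathfrak S_n$ with loss less than $\epsilon/2$. Lem. 6, with accuracy $\epsilon/2$, gives a map $z$ that descends to $Q^n/\mathfrak S_n$. By the triangle inequality, $z\circ s$ has error at most $\epsilon$. ∎

*Proof of Cor. 1.* Part (a) follows from Thms. 3(a) and 4, since $\alpha(n)-1\le\log_2n$.

For part (b), each slot finds at most one object. By Thm. 2, there is an input on which $\min\{K,(d-1)(n-1)\}$ slots find none. This gives the upper bound on the number found. Conversely, by Thm. 4, some predictor with $n+(d-1)(n-1)$ slots always finds all $n$ objects. Deleting a slot loses at most one object, so the bound is attained. ∎

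### B.5 Proof of Thm. 5

(a) The map $\theta\mapsto\mathcal N(\theta)$ is Lipschitz on $Q$ in total variation. Therefore, $\mu\mapsto\int\mathcal N(\theta)\,d\mu(\theta)$ is Lipschitz from $W_1$ to total variation. On the compact space of measures with at most $n$ atoms, this map is injective [20], so it is a homeomorphism onto its image. It follows that the mixing measure of $P_I$ is a mixture target.

Thm. 4 and Lem. 3 give continuous weights and parameters, with $d(n-1)+1$ components, that approximate $P_I$ uniformly to any accuracy. Mix the weights slightly with the uniform vector, so that they are the softmax of a continuous function. Write the covariances in log-Cholesky coordinates. The resulting outputs are continuous and unconstrained, so they can be approximated uniformly on $\mathcal I$ by a ReLU network.

(b) Take the set target from the proof of Thm. 3(a) with $m=h(n,d)$, and rescale it into a cube inside $Q$. It has exactly $n$ points at every input. By (1), there is $r>0$ such that every predictor with $K=n+h(n,d)-1$ slots has, on some input, an object at distance at least $r$ from all of its slots.

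Let $P_I$ be the uniform mixture of the Gaussians with parameters in $y(I)$, and let $c$ be the constant of Lem. 1. The parameters of a $K$-component MDN form a $K$-slot predictor. On the input just described, Lem. 1 shows that the total variation error is at least $c$. An MDN with fewer components can be padded with components of weight zero. ∎
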